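# Adaptive Minimax Function Estimation in Besov Norms with One-Sided or Separated Order Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet shrinkage has two celebrated properties: the estimate is as smooth as the unknown function, and it is nearly minimax for many classes and many losses at once. It does not respect order constraints $v\le f\le w$, and the correction of Dechevsky and MacGibbon (2009) controls only the $L_p$-error. We construct one estimator which obeys a one-sided constraint, or two strictly separated constraints, and has both properties. The function is bounded, lives on the $d$-dimensional torus, and is observed through white noise, random-design regression or density sampling.

With high probability, the $B^s_{pq}$-norm of the estimator is at most $C(1+\|f\|_{B^s_{pq}})$, for $s$ between $d(1/p-1)_+$ and the regularity of the wavelet. The estimator attains the usual minimax rates in $L_{p_1}$ and in Besov norms of positive order, with no logarithmic loss outside one critical line. For $s>d/p$ the constraints need no regularity. For $s\le d/p$ each must be a continuous semialgebraic function plus a Hölder function of order greater than $s$. For positivity, with $p<\infty$ and $s>d(1/p-1/2)_+$, a modification also covers losses of negative order greater than $-\min\{2,d/2\}$. Counterexamples valid for all estimators show that neither the separation, nor the regularity assumption for $s<d/p$, can be omitted.

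**Résumé**

Pour une fonction bornée sur le tore, nous construisons un estimateur qui respecte une contrainte d'ordre unilatérale, ou deux contraintes strictement séparées. Il conserve la régularité de Besov et atteint les vitesses minimax usuelles pour la fonction et ses dérivées, à un logarithme près sur une ligne critique. Une hypothèse de régularité sur les contraintes n'intervient que si $s\le d/p$.

## 1 Introduction

Non-linear wavelet estimators adapt to spatially inhomogeneous smoothness in a strong sense. Donoho (1995) showed that soft thresholding returns, with high probability, a function as smooth as the unknown $f$ in a whole scale of Besov norms. Donoho et al. (1995) showed that a single estimator is within logarithmic factors of minimax over a scale of classes and losses; see also Delyon and Juditsky (1996). These estimators oscillate, however, and so they violate order constraints such as positivity.

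Penev and Dechevsky (1997) and Pinheiro and Vidakovic (1997) obtain positivity by estimating $\sqrt f$. For variable constraints, Dechevsky and MacGibbon (2009) truncate a given estimator and convolve the result with a positive kernel. Their range of bandwidths depends on the class and, in general, on the regularity of the constraints. Their theorems do not bound the norm of the estimator in the smoothness class, and their Remark 6.1 notes that the method does not extend to losses of positive order. Truncation itself is unbounded on $B^s_{pq}$ for $s>1+1/p$ (Bourdaud and Meyer (1991)).

For one known class and one loss, projection onto the constrained class solves the problem. Different classes and losses give different projections, however. Our goal is to decide whether *one* constrained estimator can serve them all. Theorems 2.1, 3.1 and 4.1 show that it can, under the assumptions listed in the abstract. Theorem 3.2 shows that for rough or touching constraints the price can be a power of the sample size.

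Without constraints, adaptive rates free of superfluous logarithms were obtained in various ranges by Juditsky (1997), Johnstone and Silverman (2005), Schmidt-Hieber (2013) and Lepski (2015). The rate exponents for bounded functions with $s\le d/p$ appear in Goldenshluger and Lepski (2014). Our rank-dependent thresholds follow Abramovich et al. (2006) and Su and Candès (2016). Adding non-negative bumps is the classical device of one-sided approximation (Sendov and Popov (1988)). Formula (4) below is a local version of the contraction used by Després (2017) and Kirby and Shapero (2023). The main new element is rule (2), which distributes the bumps over the scales so that they are dominated both by the signal and by the noise.

Let $f$ be defined on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $|f|\le M$ and $M$ known. For $N\ge3$ we observe one of the following:

- **(W)** $dY=f\,dx+N^{-1/2}dB$, where $dB$ is white noise;
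- **(R)** $N$ independent pairs $(X_i,f(X_i)+\xi_i)$, with $X_i$ uniform and $\xi_i$ standard normal and independent of $X_i$;
- **(D)** $N$ independent observations with density $f$.

**Definition 1.1** *The constraints are* one-sided *if $w\equiv+\infty$. They are* separated *if $v+\eta\le\zeta\le w-\eta$ for some $\eta>0$ and some $\zeta\in C^\infty$. A function $f$ is* feasible *if $|f|\le M$ and $v\le f\le w$ everywhere. If $f$ has a continuous version, that version is meant. In model (D) we also require that $v\ge0$ and $\int f=1$.*

For example, continuous constraints with $v<w$ are separated.

Fix an integer $r\ge d+2$. Let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$. A *step function of level $j$* is a non-negative function that is constant on these cubes. One example is $\langle u\rangle_j$, which equals $\sup_Q|u|$ on $Q\in\mathcal D_j$. The wavelets $\psi^\iota_Q$ and the B-splines $\phi_Q$, with $\phi_Q\ge c_\phi>0$ on $Q$, are described in the Appendix. Let $y_Q=(y_Q^\iota)_\iota$ be the usual unbiased empirical wavelet coefficients, and let $|y_Q|=\max_\iota|y^\iota_Q|$.

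Define $J$ by $2^{Jd}\le N/\ln N<2^{(J+1)d}$. For a constant $\kappa\ge1$, put

$$\lambda_j(t)=\kappa\left(\frac{2^{jd}\,t\ln N}{(j+1)N}\right)^{1/2}+2^{(j-J)d},\qquad 0\le j\le J,\quad t\ge1. \tag{1}$$

**Definition 1.2** *Let $U$ be a step function of level $j\le J$, with ordered values $U_{(1)}\ge U_{(2)}\ge\dots$, ties being broken by a fixed rule. Let $t_k=\ln(e2^{jd}/k)$. The* splitting of $U$ at height $a$ *is $U=U^\flat+U^\sharp$, where $U^\flat=\min\{U_{(k)},5a\lambda_j(t_k)\}$ on the cube of rank $k$.*

**Definition 1.3** *The estimator $\widehat f^+$ is obtained in three steps.*

1. *For $j\le J$, split the step function $Y_j$ with values $|y_Q|$ at height $1$. With $0/0=0$, put*
$$g_j=\sum_{Q\in\mathcal D_j}\frac{Y_j^\sharp(Q)}{|y_Q|}\sum_\iota y_Q^\iota\psi_Q^\iota,\qquad G_j=\sum_{i\le j}g_i,\qquad \widehat f=G_J .$$

2. *Let $\delta_j=\langle\operatorname{dist}(G_j,[v,w])\rangle_j$. For $j\ge1$, split $\delta_j$ at height $K$, the constant fixed in (P8). Put $\delta_0^\sharp=\delta_0$ and*
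$$\mu_j=\delta_j^\sharp+\langle g_j\rangle_j,\qquad c_j=\min\{\mu_j,\langle\delta^\flat_{j+1}\rangle_j\}\ \ (j<J),\qquad c_J=\mu_J. \tag{2}$$
*Let $h_j=c_\phi^{-1}\sum_{Q\in\mathcal D_j}c_j(Q)\phi_Q$, $H_j=\sum_{i\le j}h_i$ and $h=H_J$.*

3. *For one-sided and for separated constraints, respectively, put*
$$\widehat f^+=\widehat f+h, \tag{3}$$
$$\widehat f^+=\frac{\eta\widehat f+h\zeta}{\eta+h}. \tag{4}$$

No parameter of the smoothness class or of the loss enters this definition.

Section 2 treats semialgebraic and smooth constraints, and Section 3 treats general ones. Section 4 gives the minimax lower bound and the applications to densities and to losses of negative order. The proofs are in Section 5 and some remarks in Section 6. Notation is collected in the Appendix.

## 2 Semialgebraic and smooth constraints

The first fact holds for every sample and needs no regularity.

**Lemma 2.1** *For one-sided or separated constraints, $v\le\widehat f^+\le w$ everywhere.*

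Call a function *$s$-tame* if it is the sum of a continuous function on $\mathbb T^d$ that is semialgebraic on $[0,1]^d$ and a function in $C^\beta$ for some $\beta>s$. The constraints are $s$-tame if $v$ is, and $w$ is either $s$-tame or identically $+\infty$. Constants and continuous piecewise polynomials on polyhedral partitions are $s$-tame for every $s$.

Let $S_jf$ be the wavelet partial sum of $f$ up to level $j$, and put
$$b_j=\langle\operatorname{dist}(S_jf,[v,w])\rangle_j .$$
When $s\le d/p$, the local suprema of $f-S_jf$ need not decay at the rate $2^{-js}$. The part which violates a tame constraint does.

**Lemma 2.2** *Let $0<p,q\le\infty$ and $d(1/p-1)_+<s<r$, and let the constraints be $s$-tame. Then every feasible $f$ satisfies*
$$\big\|(2^{js}\|b_j\|_p)_{j\ge0}\big\|_{\ell_q}\le C\big(1+\|f\|_{B^s_{pq}}\big). \tag{5}$$

For $1\le p_1\le\infty$, the loss $\|\cdot\|_{s_1,p_1}$ is the norm of $B^{s_1}_{p_11}$ if $s_1\ne0$, and of $L_{p_1}$ if $s_1=0$. For $s_1\neq0$ it dominates all Besov, Triebel-Lizorkin and Sobolev norms with the same $s_1$ and $p_1$. Let $\vartheta=\min\{1,p/p_1\}$, with $\vartheta=0$ if $p_1=\infty$. Put
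$$\sigma=(s-d/p)_+,\qquad \bar s=\vartheta s+(1-\vartheta)\sigma,\qquad \Theta=\vartheta(2s+d)-(2s_1+d),$$
$$R_N=\begin{cases}N^{-\frac{s-s_1}{2s+d}},&\Theta>0,\\[3pt] \left(\frac{\ln N}{N}\right)^{\frac{\bar s-s_1}{2\sigma+d}},&\Theta\le0.\end{cases} \tag{6}$$

**Theorem 2.1** *Let the constraints be one-sided or separated, and let $A>0$. Let $\kappa$ be large enough in terms of $A$, $M$, $d$ and the wavelet. In each of the three models, and for each feasible $f$, there is an event $\mathcal E$ of probability at least $1-N^{-A}$ on which the following statements hold. They hold simultaneously for all $0<p,q\le\infty$ and $d(1/p-1)_+<s<r$ such that the constraints are $s$-tame.*

*(A) $\ \|\widehat f^+\|_{B^s_{pq}}\le C(1+\|f\|_{B^s_{pq}})$.*

*(B) If $\|f\|_{B^s_{pq}}\le L$, $1\le p_1\le\infty$ and $0\le s_1<\bar s$, then*
$$\|\widehat f^+-f\|_{s_1,p_1}\le C_LR_N,$$
*with an additional factor $\ln N$ when $\Theta=0$.*

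*The constants do not depend on $N$ or $f$.*

## 3 General variable order constraints

For $s>d/p$ the regularity of the constraints plays no role.

**Lemma 3.1** *If $0<p,q\le\infty$ and $d/p<s<r$, then (5) holds for arbitrary constraints, with $C$ independent of them.*

**Theorem 3.1** *For arbitrary one-sided or separated constraints, statements (A) and (B) hold on $\mathcal E$ for all $0<p,q\le\infty$ and $d/p<s<r$. In the one-sided case the constants do not depend on $v$. In the separated case they depend on $v$ and $w$ only through $\eta$ and $\|\zeta\|_{C^r}$.*

The next theorem shows what happens outside these hypotheses.

**Theorem 3.2** *Consider model (W). Let $m\in\{0,1\}$, $1\le p<\infty$, $0<q\le\infty$, $m<\beta<s<m+d/p$, and*
$$\alpha>\alpha_m:=\frac{\beta-mp(s-\beta)/d}{2\beta+p(s-\beta)} .$$
*There exist $\beta'\in(\beta,s)$, constraints $v,w$, and a feasible $F\in B^s_{pq}$ such that no sequence of estimators with $v\le\widehat f_N\le w$ has both of the following properties.*

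*(i) For $X=B^s_{pq}$ and $X=C^{\beta'}$, and some $C$, the probability that $\|\widehat f_N\|_X\le C(1+\|f\|_X)$ tends to one uniformly over feasible $f\in X$.*

*(ii) $P_F(\|\widehat f_N-F\|_p\le N^{-\alpha})\to1$.*

*For $m=0$ the constraints are one-sided, with $v\in C^\beta$. For $m=1$ they are two-sided and continuous, but not separated.*

The exponent in (6) for this loss is $s/(2s+d)$. Since $\alpha_0\to0$ as $\beta\to0$, a rough lower constraint can force an arbitrarily small rate exponent whenever $1\le p<d/s$. The case $m=1$ includes values $s>d/p$. For instance, if $d=p=1$ and $s=3/2$, then $\alpha_1\to1/5$ as $\beta\to1$, whereas $s/(2s+d)=3/8$.

**Remark 3.1** Convexity of $v$ is the favourable case in Dechevsky and MacGibbon (2009), but it does not replace tameness. Take $m=0$, $d=5$, $p=1$, $s=9/2$ and $\beta$ slightly greater than $2$. Then $\alpha_0$ is close to $4/13<9/28=s/(2s+d)$. The example can be supported inside a small cube. Adding a suitable smooth function to all functions in it, and enlarging $M$, makes $v$ convex on that cube and smooth elsewhere.

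## 4 Applications

The rates (6) cannot be improved if the class leaves some room between the constraints.

**Corollary 4.1** *Let $0<p,q\le\infty$ and $d(1/p-1)_+<s<r$. Suppose that some feasible $f_*$ satisfies $\|f_*\|_{B^s_{pq}}<L$ and stays at a positive distance from $v$, $w$ and $\pm M$. Let $1\le p_1\le\infty$ and $-d/2<s_1<\bar s$. Then, for some $c>0$ and all large $N$, every estimator $\widetilde f$ satisfies*
$$\sup_f P_f\big(\|\widetilde f-f\|_{s_1,p_1}\ge cR_N\big)\ge\tfrac12,$$
*where the supremum is over feasible $f$ with $\|f\|_{B^s_{pq}}\le L$. In this case the rates in Theorems 2.1, 3.1 and 4.1 are minimax whenever $\Theta\neq0$.*

Normalization is compatible with the constraints and with the rates.

**Corollary 4.2** *In model (D), suppose that $v+\eta\le\zeta\le w-\eta$, where $\zeta$ is smooth, $\int\zeta=1$, and $w\equiv+\infty$ is allowed. Put $\Delta=\int\widehat f^+-1$. Then*
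$$\frac{\eta\widehat f^++|\Delta|(\zeta-\eta\operatorname{sign}\Delta)}{\eta+|\Delta|}$$
*is a probability density lying between $v$ and $w$. It satisfies (A) and (B) under the hypotheses of Theorem 2.1 or Theorem 3.1.*

Losses of negative order measure the error of integrals of the estimator. They are sensitive to the mass added in (3). For the positivity constraint this mass can be removed locally.

**Theorem 4.1** *Let $v\equiv0$ and $w\equiv+\infty$. There is an estimator $\widehat f^\circ\ge0$, independent of the class and the loss, which is a probability density in model (D). It satisfies (A) and (B) on $\mathcal E$ for all $0<p<\infty$, $0<q\le\infty$ and $d(1/p-1/2)_+<s<r$, with the range of $s_1$ in (B) enlarged to*
$$-\min\{2,d/2\}<s_1<\bar s .$$

The Wasserstein distance $W_1$ between densities is bounded by a multiple of $\|\cdot\|_{-1,1}$. Hence, for $d\ge3$ and $p\ge1$, the same density $\widehat f^\circ$ attains the rate $N^{-(s+1)/(2s+d)}$ in $W_1$ (cf. Niles-Weed and Berthet (2022)), together with the rates in (B) for $f$ and its derivatives.

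## 5 Proofs

**Proof of Lemma 2.1.** Fix $x$ and evaluate all functions at $x$. For every $i\le J$,
$$D:=\operatorname{dist}(\widehat f,[v,w])\le\delta_i+\sum_{l>i}|g_l|.$$
If $c_j=\mu_j$ for all $j$, the choice $i=0$ gives $D\le\sum_jc_j$. Otherwise let $j<J$ be the last index with $c_j\ne\mu_j$. Then $c_j\ge\delta^\flat_{j+1}$, and the choice $i=j+1$ gives
$$D\le c_j+\delta^\sharp_{j+1}+\sum_{l>j+1}|g_l|\le\sum_{l\ge j}c_l .$$
In both cases $D\le h$, which settles (3). For (4),
$$\eta\widehat f+h\zeta\ge\eta(v-h)+h(v+\eta)=(\eta+h)v,$$
and the upper bound is symmetric. □

**Proof of Lemma 3.1.** The wavelet series $f=\sum f_i$ converges uniformly, so $b_j\le\sum_{i>j}\langle f_i\rangle_j$. Since $\|\langle f_i\rangle_j\|_p\le2^{(i-j)d/p}\|\langle f_i\rangle_i\|_p$, the result follows from (A1) and (A3). □

**Proof of Lemma 2.2.** By Lemma 3.1 we may assume that $s\le d/p$. By symmetry it suffices to bound $\langle(v-S_jf)_+\rangle_j$. The Hölder part $v_1$ of $v$ lies in $B^s_{pq}$ and satisfies $\|v_1-S_jv_1\|_\infty\le C2^{-j\beta}$ for some $\beta>s$. After subtracting it from $f$ and $v$, we may assume that $v$ is semialgebraic. By the Łojasiewicz inequality, $v$ is then Hölder of some order $\alpha>0$.

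We use the method of Vitushkin and Yomdin, which counts components on the faces of a grid (Yomdin and Comte (2004); see Buhovsky et al. (2022) for a multiscale version). Let $k$ be the integer with $sp\le k<sp+1$, so that $1\le k\le d$. Put $\tau=\min\{1,p\}$ and $\epsilon_i=\|[f_i]_i\|_p$.

Fix $j$, let $u=v-S_jf$, and translate all dyadic grids by $y\in[0,1]^d$. Let $R$ run over the closed translated cubes of level $j$. For an array $(a_R)$, write $|a|_p=(\sum_R|R|\,|a_R|^p)^{1/p}$. For a face $F$ of $R$, possibly $R$ itself, define the prominence
$$\operatorname{pr}(u,F)=\max_Fu-\max_{\partial F}u\ge0,$$
where $\partial F$ is the relative boundary. Adding a function to $u$ changes the prominence by at most the oscillation of that function on $F$. Let $\Sigma$ be the union of all faces of dimension $k-1$. Descending through the faces gives
$$\max_Ru_+\le\max_{R\cap\Sigma}u_++\sum_{F\subset R,\ \dim F\ge k}\operatorname{pr}(u,F). \tag{P1}$$
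For every $y$ we have $\|\langle u_+\rangle_j\|_p\le C|\max_Ru_+|_p$.

*The first term of (P1).* Take $y$ uniformly at random. A cube of $\mathcal D_i$, $i>j$, meets $\Sigma$ with probability at most $C2^{-(i-j)(d-k+1)}$. Therefore
$$E\,\big|\max_{R\cap\Sigma}|f_i|\big|_p^p\le C2^{(i-j)(k-1)}\epsilon_i^p .$$
By the inequalities of Jensen and Markov, the following holds for a set of $y$ of positive measure:
$$\sum_{i>j}\big|\max_{R\cap\Sigma}|f_i|\big|_p^\tau\le C\sum_{i>j}\big(2^{(i-j)(k-1)/p}\epsilon_i\big)^\tau . \tag{P2}$$
We may assume that $f\in B^s_{pq}$, so the right side is finite. By Fubini's theorem, we may choose such a $y$ for which $v\le\sum_if_i$ almost everywhere on each plane of $\Sigma$. By (P2) this series converges uniformly on $\Sigma$. By continuity, $u_+\le\sum_{i>j}|f_i|$ everywhere on $\Sigma$. Thus (P2) bounds $|\max_{R\cap\Sigma}u_+|^\tau_p$.

*A count of faces.* Let $P$ be a polynomial of degree less than $r$, and let $\Pi$ be a plane of any dimension parallel to coordinate axes. Consider the set of local maximum points of $v-P$ on $\Pi\cap[0,2]^d$. As $P$ and $\Pi$ vary, these sets form a semialgebraic family. Their numbers of connected components are therefore uniformly bounded (Bochnak et al. (1998), Section 9.3).

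A continuous function takes only countably many values at local maxima, so $v-P$ is constant on each component. If $F\subset\Pi$, $\dim F=\dim\Pi$ and $\operatorname{pr}(v-P,F)>0$, the relative interior of $F$ thus contains a whole component. Summing over the grid planes, we obtain for each translated cube $Q$ of level $i\le j$
$$\#\{(R,F):F\subset R\subset Q,\ \dim F\ge k,\ \operatorname{pr}(v-P,F)>0\}\le C2^{(j-i)(d-k)}. \tag{P3}$$

*The second term of (P1).* For such a cube $Q$, let $P_Q$ be the Taylor polynomial of degree $r-1$ of $S_if$ at its centre. Let $Q'$ be its parent, and put
$$\omega_Q=\sum_{l\le i}2^{(l-i)r}\sup_{Q'}[f_l]_l .$$
For $i=0$, take the supremum over $Q$ and put $P_{Q'}=0$. Taylor's formula gives
$$|\nabla(S_if-P_Q)|+|\nabla(P_Q-P_{Q'})|\le C2^i\omega_Q\quad\text{on }Q.$$
The numbers $\bar\epsilon_i=(\sum_Q|Q|\omega_Q^p)^{1/p}$ satisfy $\bar\epsilon_i^{\,\tau}\le C\sum_{l\le i}(2^{(l-i)r}\epsilon_l)^\tau$.

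Let $Q_0\supset\dots\supset Q_j=R$ be the ancestors of $R$. Put $\pi_i=\operatorname{pr}(v-P_{Q_i},F)$ and $\pi_{-1}=\operatorname{pr}(v,F)$. Since $\pi_j\le\pi_{-1}+\sum_{i=0}^j(\pi_i-\pi_{i-1})_+$,
$$\operatorname{pr}(u,F)\le C\omega_R+C2^{-j\alpha}1_{\{\pi_{-1}>0\}}+C\sum_{i=0}^j2^{i-j}\omega_{Q_i}1_{\{\pi_i>0\}} .$$
By (P3),
$$\Big|\sum_F\operatorname{pr}(u,F)\Big|_p^\tau\le C2^{-j\tau(\alpha+k/p)}+C\sum_{i\le j}\big(2^{(i-j)(1+k/p)}\bar\epsilon_i\big)^\tau. \tag{P4}$$
Finally, $(k-1)/p<s\le k/p$ and $s<r$. Hence (5) follows from (P1), (P2) and (P4), by (A1) and (A3). □

The proofs of the theorems use three auxiliary lemmas. Put $\lambda_j\equiv1$ for $j>J$, and define the norms
$$\|U\|_{(j)}=\sup_{t\ge1}\|U\|_t/\lambda_j(t).$$
By (1), for every $\gamma<d/2$,
$$\lambda_i\le C_\gamma2^{(i-j)\gamma}\lambda_j\quad(i\le j\le J),\qquad\lambda_i\le2^{(i-j)d}\lambda_j\quad(i\ge j). \tag{P5}$$
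For a step function of level $j$, Markov's inequality with exponent $t_k$ gives
$$U_{(k)}\le e\lambda_j(t_k)\|U\|_{(j)},\qquad\|U\|_\infty\le C\min\{1,2^{(j-J)d/2}\}\|U\|_{(j)}. \tag{P6}$$
For $p<\infty$, let $W_j(\pi)=\int_0^{\min\{\pi,1\}}\lambda_j(\ln(e/x))^p\,dx$. This function is concave and subadditive, and $W_j(\pi)\le C\pi\lambda_j(\ln(e/\pi))^p$ for $\pi\le1$. By (P6), for every set $T$,
$$\|U1_T\|_p^p\le e^pW_j(|T|)\,\|U\|^p_{(j)}. \tag{P7}$$

**Lemma P1** *Let $U$ be split at height $a\ge1$. Then $\|U^\flat\|_{(j)}\le Ca$. If $U\le V+Z$ for step functions $V,Z$ of level $j$ with $\|Z\|_{(j)}\le a$, then $\|U^\sharp\|_p\le2^{1/p}\|V\|_p$ for $0<p\le\infty$. For $p<\infty$ we also have $W_j(|\{U^\sharp>0\}|)\le C\|V\|_p^p$.*

**Proof.** The first claim holds because $\sqrt{\ln(e/x)}$ has norm at most $C\sqrt t$ in $L_t(0,1)$. Put $l=\lceil k/2\rceil$. Since $t_l\le t_k+\ln2$, (P6) gives
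$$U_{(k)}\le V_{(l)}+Z_{(l)}\le V_{(l)}+4a\lambda_j(t_k).$$
So $U^\sharp\le V_{(l)}$ on the cube of rank $k$, which proves the second claim. If $k$ is the largest rank with $U^\sharp>0$, then $V_{(l)}\ge\lambda_j(t_k)$. Thus $\|V\|_p^p\ge\frac12k2^{-jd}\lambda_j(t_k)^p\ge cW_j(k2^{-jd})$, which proves the third. □

**Lemma P2** *Let $Z_j$ be the step function with values $|y_Q-\theta_Q(f)|$. For $\kappa$ large enough, the event $\mathcal E=\{\|Z_j\|_{(j)}\le1\text{ for all }j\le J\}$ has probability at least $1-N^{-A}$.*

**Proof.** Put $x_k=c_1\kappa\big(2^{jd}t_k\ln N/((j+1)N)\big)^{1/2}$, where $c_1$ is a small absolute constant. As in Lemma P1, $\mathcal E$ holds if $(Z_j)_{(k)}\le x_k$ for all $j$ and $k$.

If this fails for a pair $(j,k)$, there is a signed sum $\varphi$ of $k$ wavelets of level $j$ for which the empirical estimate of $\int f\varphi$ errs by more than $k2^{-jd}x_k$. There are at most $\exp(Ckt_k)$ such sums. Each satisfies $\|\varphi\|_2^2=k2^{-jd}$ and $\|\varphi\|_\infty\le C$. Since $x_k\le C\kappa$, Bernstein's inequality bounds the probability of such an error, in all three models, by
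$$2\exp\Big(-\frac{cNk2^{-jd}x_k^2}{1+x_k}\Big)\le2\exp\Big(-c\kappa\,kt_k\frac{\ln N}{j+1}\Big).$$
Now $\ln N\ge c(j+1)$ and $kt_k\ge t_1\ge c(j+1)$. For large $\kappa$, each pair $(j,k)$ therefore contributes at most $N^{-c\kappa}$. There are at most $2N$ pairs. □

Call a sequence $(U_j)$, where $U_j$ is a step function of level $j$, *noise-sized* if $\sup_j\|U_j\|_{(j)}\le C$. Call it *signal-sized* if
$$\big\|(2^{js}\|U_j\|_p)_j\big\|_{\ell_q}\le C\big(1+\|f\|_{B^s_{pq}}\big).$$

**Lemma P3** *Let $(U_j)$ be noise-sized and signal-sized, let $\|f\|_{B^s_{pq}}\le L$, and let $-d/2<s_1<\bar s$. Then $\sum_j2^{js_1}\|U_j\|_{p_1}\le C_LR_N$, with an additional factor $\ln N$ if $\Theta=0$.*

**Proof.** Put $\epsilon=(\ln N/N)^{1/2}$. We have $\|U_j\|_p\le C2^{-js}$ and $\|U_j\|_\infty\le2^{jd/p}\|U_j\|_p$. With (P6), this gives $\|U_j\|_\infty\le C\min\{\epsilon2^{jd/2},2^{-j\sigma}\}$. Since $\|U\|_{p_1}\le\|U\|_p^\vartheta\|U\|_\infty^{1-\vartheta}$,
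$$2^{js_1}\|U_j\|_{p_1}\le C\min\{\epsilon^{1-\vartheta}2^{-j\Theta/2},\ 2^{-j(\bar s-s_1)}\}.$$
If $\Theta\le0$, use the first bound up to the level $j_1$ with $2^{-j_1(\sigma+d/2)}\asymp\epsilon$, and the second bound beyond it. This gives the claim.

Let $\Theta>0$, so that $p_1<\infty$. We may take $N$ large. Choose $j_0$ with $2^{j_0}\asymp N^{1/(2s+d)}$, and put $J'=(j_0+J)/2$. By the last display, the levels $j>J'$ contribute at most $CR_N2^{-(J'-j_0)\Theta/2}\sqrt{\ln N}=o(R_N)$.

For $j\le J'$ the first term of (1) dominates. Thus, for finite $t$,
$$\|U_j\|_t\le C_t\big(2^{jd}\ln N/((j+1)N)\big)^{1/2}.$$
Since $s_1>-d/2$ and $j_0\asymp\ln N$, the levels $j\le j_0$ contribute $O(R_N)$.

For $j_0<j\le J'$, use the $L_p$-bound if $\vartheta=1$. Otherwise interpolate between $L_p$ and $L_t$ with $t$ large. This replaces $\vartheta$ by a nearby number, and $\Theta$ by some $\Theta'>0$. The $j$-th term is then at most $CR_N2^{-(j-j_0)\Theta'/2}$. □

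**Proof of Theorems 2.1 and 3.1.** Work on $\mathcal E$, and put $g_j=h_j=0$ for $j>J$. By Lemma 2.2 or Lemma 3.1, $(b_j)$ is signal-sized.

*The unconstrained estimator.* Since $Y_j\le\theta_j(f)+Z_j$, Lemma P1 shows that $(Y_j^\sharp)$ is signal-sized. By (A1), so are $([g_j]_j)$ and $([g_j-f_j]_j)$. The latter sequence is also noise-sized. Indeed, $\theta_j(g_j-f_j)\le Y_j^\flat+Z_j$ for $j\le J$, and $\theta_j(f)\le CM$ for $j>J$. Summing with (P5), we get
$$\big\|[G_j-S_jf]_j\big\|_{(j)}\le K,\qquad j\le J, \tag{P8}$$
for a constant $K\ge1$ depending only on $d$ and the wavelet. This is the constant used in Definition 1.3. By (P6) and (A1), $[G_j]_j\le C$.

*The correction.* We have $\delta_j\le b_j+[G_j-S_jf]_j$ and $\delta_0\le b_0+C\theta_0(f)$. By Lemma P1, $(\delta_j^\sharp)$ is signal-sized. Since $c_j\le\mu_j$, so is $(c_j)$. For $j<J$, the bound $c_j\le\langle\delta^\flat_{j+1}\rangle_j$, Lemma P1 and (P5) give $\|c_j\|_{(j)}\le C$. Also $c_J\le C$, because $G_J$, $g_J$ and $f$ are bounded, while $\lambda_J\ge1$. Hence $([h_j]_j)$ is both signal-sized and noise-sized.

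In case (3) we have thus obtained a decomposition
$$\widehat f^+-f=\sum_ju_j,\qquad([u_j]_j)\text{ signal-sized and noise-sized}, \tag{P9}$$
with $u_j=g_j-f_j+h_j$.

In case (4), put $\Gamma_j=H_j(\zeta-G_j)/(\eta+H_j)$, with $H_{-1}=\Gamma_{-1}=0$. Then $\widehat f^+=\widehat f+\Gamma_J$. For $j\le J$, (P5) and (P6) give $\|[H_j]_j\|_{(j)}\le C$ and $[H_j]_j\le C$. As $H_j\ge0$, it follows that $[1/(\eta+H_j)]_j\le C$. Thus $[\Gamma_j]_j\le C[H_j]_j$, and $([\Gamma_j-\Gamma_{j-1}]_j)$ is noise-sized. It is also signal-sized, because
$$\Gamma_j-\Gamma_{j-1}=\frac{\eta h_j(\zeta-G_j)}{(\eta+H_j)(\eta+H_{j-1})}-\frac{H_{j-1}g_j}{\eta+H_{j-1}}$$
implies $[\Gamma_j-\Gamma_{j-1}]_j\le C([h_j]_j+[g_j]_j)$. So (P9) holds with $u_j=g_j-f_j+\Gamma_j-\Gamma_{j-1}$.

Statement (A) follows from (P9) and (A2). By (A2) if $s_1>0$, and by the triangle inequality if $s_1=0$,
$$\|\widehat f^+-f\|_{s_1,p_1}\le C\sum_j2^{js_1}\|[u_j]_j\|_{p_1}.$$
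Lemma P3 now gives (B). □

**Proof of Theorem 3.2.** Use wavelets with $r>s$. For small $\varepsilon>0$, put
$$b=\varepsilon^{\beta-m},\qquad\ell=b^{1/(\beta'-m)},\qquad\rho=\varepsilon^{1-p(s-\beta)/d},\qquad N=\big\lfloor(b\ell^m)^{-2}(\rho/\ell)^d\big\rfloor .$$
At $\beta'=\beta$ we would have $\ell=\varepsilon$ and $b\rho^m\asymp N^{-\alpha_m}$. We can therefore fix $\beta'>\beta$ so close to $\beta$ that $\varepsilon/\ell$, $\ell/\rho$, $\rho$ and $N^{-\alpha}/(b\rho^m)$ are all bounded by a positive power of $\varepsilon$.

*The construction.* Choose disjoint cubes $\Omega_k$, $k\ge1$, and a sequence $\varepsilon_k\to0$, with corresponding $b_k,\ell_k,\rho_k,N_k$. Let $X_k$ be the set of points of $\rho_k\mathbb Z^d$ in the middle half of $\Omega_k$. Let $\chi$ be smooth, radial and non-increasing, equal to $1$ near the origin and to $0$ for $|x|\ge1/4$. Define the narrow bumps
$$n_k(x)=2^{-k}b_k\sum_{z\in X_k}(x_1-z_1)^m\chi\big((x-z)/\varepsilon_k\big).$$
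Define the wide bumps $n_k'$ in the same way, with $\ell_k$ in place of $\varepsilon_k$. By (A2) and direct computation,
$$\|n_k\|_{B^s_{pq}}+\|n_k\|_{C^\beta}+\|n'_k\|_{C^{\beta'}}+\varepsilon_k^{-s}\|n_k\|_p+N_k^{1/2}\|n'_k-n_k\|_2\le C2^{-k}.$$

Put $F=\sum_ln_l$ and $F_k=\sum_{l<k}n_l+\sum_{l\ge k}n_l'$. For $m=0$, take $v=F$ and $w=+\infty$. For $m=1$, take $v=\min\{F,F_1\}$ and $w=\max\{F,F_1\}$. If the $\varepsilon_k$ are small, then $F$ and all the $F_k$ are feasible. Let $\varepsilon_k$ decrease so fast that $2^k$, $|\Omega_k|^{-1}$ and $\|\sum_{l<k}n_l\|_{C^{\beta'}}$ are at most $\varepsilon_k^{-o(1)}$.

*A realization with three bounds.* Suppose that (i) and (ii) hold. Since $N_k\|F_k-F\|_2^2\le C$, the Cauchy-Schwarz inequality gives $P_F(E)\le CP_{F_k}(E)^{1/2}$ for all events $E$ at sample size $N_k$. Apply (i) at $F_k$ with $X=C^{\beta'}$, apply (i) at $F$ with $X=B^s_{pq}$, and apply (ii). For large $k$, some realization $G$ of the estimator satisfies all three bounds.

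Drop the index $k$ from the parameters, and put $u=G-\sum_{l<k}n_l$. For some $c>0$,
$$\|u\|_{B^s_{pq}}\le C,\qquad\|u\|_{C^{\beta'}}\le\varepsilon^{-o(1)},\qquad\|u\|_p\le N^{-\alpha}+C\varepsilon^s\le b\rho^m\varepsilon^c .$$
The constraints force $\partial_1^mu\ge2^{-k}b$ on $X_k$. For $m=1$ this holds because $v=w$ near $X_k$. With $|a|_X=(\rho^d\sum_{z\in X_k}|a(z)|^p)^{1/p}$, we obtain
$$|\partial_1^mu|_X\ge b\,\varepsilon^{o(1)}. \tag{P10}$$

*The contradiction.* The wavelet levels $u_j$ of $u$ satisfy
$$|\partial_1^mu_j|_X\le C2^{jm}\min\big\{\max\{1,2^j\rho\}^{d/p}\|\theta_j(u)\|_p,\ \|\theta_j(u)\|_\infty\big\}.$$
Put $\ell'=\sqrt{\varepsilon\ell}$, and divide the levels into three ranges.

- The levels with $2^{-j}\ge\rho$ contribute at most $C\rho^{-m}\|u\|_p\ln(1/\rho)$.
- The levels with $\ell'\le2^{-j}<\rho$ contribute at most $C\rho^{d/p}(\ell')^{s-m-d/p}=Cb(\varepsilon/\ell')^{m+d/p-s}$.
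- The remaining levels contribute at most $(\ell')^{\beta'-m}\varepsilon^{-o(1)}=b(\ell'/\ell)^{\beta'-m}\varepsilon^{-o(1)}$.

Each contribution is at most $b\varepsilon^{c'}$ for some $c'>0$. This contradicts (P10). □

**Proof of Corollary 4.1.** We use the standard many-hypotheses argument. Divide $\mathcal D_j$ into $n_2$ groups of $n_1\ge2$ cubes, where $n_1$ is a power of two. Select one cube from each group, and add to $f_*$ the corresponding wavelets of one fixed type, multiplied by $a$. The perturbation has supremum at most $Ca$, Besov norm $a2^{js}n_1^{-1/p}$ and squared $L_2$-norm $a^2/n_1$. If the first two quantities are small, the perturbed function lies in the class. Its Kullback divergence from $f_*$ is then at most $CNa^2/n_1$ in each model.

By the Gilbert-Varshamov bound, there are at least $n_1^{n_2/4}$ selections that differ pairwise in at least $n_2/8$ groups. Their mutual distances are at least $ca2^{js_1}n_1^{-1/p_1}$. Fano's lemma (Tsybakov (2009), Chapter 2) turns this distance into the required lower bound, provided that $Na^2\le c2^{jd}\ln n_1$.

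Let $j_0$ and $j_1$ be as in Lemma P3. If $\Theta>0$, take $j=j_0$, $n_1=2$ and $a=c2^{-js}$. If $\Theta\le0$, take $j=j_1$, $n_1\asymp2^{j\min\{d,sp\}}$ and $a=c2^{-j\sigma}$. In both cases all the conditions hold for small $c$, and the distance is of order $R_N$. □

**Proof of Corollary 4.2.** The estimator has integral one. It is a convex combination of $\widehat f^+$ and $\zeta\mp\eta$, which both lie between $v$ and $w$. The weight of the latter is at most $|\Delta|/\eta\le C\|\widehat f^+-f\|_{s_1,p_1}$. Finally, $\|f\|_{s_1,p_1}\le C_L$, because $\|\theta_j(f)\|_{p_1}\le C_L2^{-j\bar s}$. Both (A) and (B) follow. □

**Proof of Theorem 4.1.** We cut $\widehat f^+$ into smooth non-negative pieces. We then rescale and translate each piece so as to match the mass and the barycentre of a non-negative pilot estimator.

*Construction.* Consider the functions $\widetilde f$ with $0\le\widetilde f\le M$, and $\int\widetilde f=1$ in model (D), which satisfy the inequalities defining $\mathcal E$ when substituted for $f$. They form a closed convex subset of $L_2$, which contains $f$ on $\mathcal E$. Let $\widetilde f$ be its element of least norm, or $\widetilde f=1$ if the set is empty.

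For $1\le j\le J$, mark the cubes of $\mathcal D_j$ on which $Y_j^\sharp+\delta_j^\sharp>0$, and let $\pi_j$ be their total volume. The functions $g_j$ and $h_j$ are supported within distance $C2^{-j}$ of these cubes. Let $T_j$ be the union of the cubes of $\mathcal D_j$ within distance $C_12^{-j}$ of a marked cube of level at least $j$. Put $T_0=\mathbb T^d$, and $T_j=\emptyset$ for $j>J$.

Let $\Phi_j=\sum_{Q\in\mathcal D_j,\,Q\subset T_j}\phi_Q$. If $C_1$ is large, then $\Phi_j=1$ on the supports of $\Phi_{j+1}$ and of all $g_i,h_i$ with $i\ge j$. The functions
$$\chi_Q=\phi_Q(1-\Phi_{j+1}),\qquad Q\in\mathcal D_j,\quad Q\subset T_j,\quad 0\le j\le J,$$
therefore form a partition of unity, and
$$F_Q:=\chi_Q\widehat f^+=\chi_Q(\widehat f+H_j)=\chi_Q(G_j+H_j)\ge0. \tag{P11}$$
Here each piece is regarded as a compactly supported function on $\mathbb R^d$, and sums of pieces are periodized.

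Put $\widetilde F_Q=\chi_Q\widetilde f$. Let $F_Q^\circ$ be the non-negative multiple of a translate of $F_Q$ that has the same integral and first moments as $\widetilde F_Q$. If $F_Q=0$, use a translate of $\phi_Q$ instead. Define $\widehat f^\circ=\sum_QF^\circ_Q$. This function is non-negative and has the same integral as $\widetilde f$.

*Size of the changes.* Work on $\mathcal E$. For $Q\in\mathcal D_j$, $j\le J$, put
$$D_j(Q)=\sup_\chi|Q|^{-1}\Big|\int(\widetilde f-\widehat f-H_j)\chi\Big|,$$
where $\chi\in C^r$ is supported in $\operatorname{supp}\phi_Q$ and satisfies $[\chi]_j\le1$. Expand $\widetilde f-\widehat f$ in wavelets, and use their vanishing moments at the levels above $j$. Uniformly in $t\ge1$, this gives
$$\|D_j\|_t\le C\|[H_j]_j\|_t+C\sum_i2^{-r(i-j)_+}\|\theta_i(\widetilde f-\widehat f)\|_t .$$
The sequence $(\theta_i(\widetilde f-\widehat f))$ is noise-sized, and $r>d$. By (P5), $\|D_j\|_{(j)}\le C$.

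Let $m,\widetilde m$ be the masses of $F_Q,\widetilde F_Q$, and let $x,\widetilde x$ be their barycentres. Testing against $\chi_Q$ and $\chi_Q\cdot(\cdot-x)$ gives
$$|\widetilde m-m|+2^j\widetilde m|\widetilde x-x|\le CD_j(Q)|Q|,$$
where the second term is omitted if a mass vanishes. By (P11), $F_Q$ belongs, after translation and dilation, to a fixed finite-dimensional space of compactly supported $C^{r+1}$ functions. Equivalence of norms gives $|\partial^\nu F_Q|\le C2^{j|\nu|}m/|Q|$ for $|\nu|\le r+1$. If both masses are positive, then
$$F_Q^\circ-F_Q=\frac{\widetilde m}{m}\big(F_Q(\cdot-\widetilde x+x)-F_Q\big)+\frac{\widetilde m-m}{m}F_Q .$$
Consequently $[F_Q^\circ-F_Q]_j\le CD_j(Q)$. The same bound is immediate if a mass vanishes.

Let $a_j$ be the sum of these differences at level $j$, and let $V_j=D_j1_{T_j}$, with $a_j=V_j=0$ for $j>J$. Then $[a_j]_j\le CV_j^*$, and $(V_j)$ is noise-sized.

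For $j\ge1$ we have $|T_j|\le C\sum_{i=j}^J2^{(i-j)d}\pi_i$. By (P7), (P5) and Lemma P1,
$$\|V_j\|_p^p\le C\sum_{i=j}^J2^{(i-j)(d-\gamma p)}W_i(\pi_i)\le C\sum_{i\ge j}2^{(i-j)(d-\gamma p)}\big(\|\theta_i(f)\|_p^p+\|b_i\|_p^p\big).$$
Choose $\gamma<d/2$ with $s>d/p-\gamma$. Since $V_0\le C$, Lemma 2.2 and (A3) show that $(V_j)$ is signal-sized. Thus (P9) holds for $\widehat f^\circ$. This proves (A), and (B) for $s_1\ge0$.

*Negative orders.* For each $l\ge0$, summing the partition of unity over the levels below $l$ and from $l$ onwards gives
$$\widehat f^\circ-f=(\widehat f-f)+\Big(H_l+\sum_{j<l}a_j\Big)+\Phi_l(\widetilde f-\widehat f-H_l)+\sum_{j\ge l}\ \sum_{Q\in\mathcal D_j,\,Q\subset T_j}(F_Q^\circ-\widetilde F_Q).$$
Put $U_j=[g_j-f_j]_j+[h_j]_j+V_j$. We bound the $L_{p_1}$-norm of the level-$l$ coefficients of each of the four terms. The first and the third contribute at most $C\|U_l\|_{p_1}$. By the vanishing moments of the wavelets, the second contributes at most $C\sum_{j\le l}2^{(j-l)r}\|U_j\|_{p_1}$.

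In the fourth term, the function
$$F_Q^\circ-\widetilde F_Q=(F_Q^\circ-F_Q)-\chi_Q(\widetilde f-\widehat f-H_j)$$
annihilates affine functions. Near $Q$, a wavelet $\psi$ of level $l$ differs from an affine function by a function $\varphi$ with $[\varphi]_j\le C2^{2(l-j)}$. Hence $|\int(F_Q^\circ-\widetilde F_Q)\psi|\le C2^{2(l-j)}D_j(Q)|Q|$. Averaging over cubes is a contraction in $L_{p_1}$, so
$$\|\theta_l(\widehat f^\circ-f)\|_{p_1}\le C\sum_j\min\{2^{(j-l)r},2^{2(l-j)}\}\|U_j\|_{p_1}.$$
For $-2<s_1<0$ this gives $\|\widehat f^\circ-f\|_{s_1,p_1}\le C\sum_j2^{js_1}\|U_j\|_{p_1}$. Lemma P3 completes the proof. □

## 6 Concluding remarks

**Remark 6.1** The bounds (B) for $\widehat f^+$ also hold for any fixed moment of the loss. For every sample, $\|\widehat f^+\|_{C^r}$ is bounded by a polynomial in $N$ and $\max_Q|y_Q|$ which does not depend on $\kappa$. By the Cauchy-Schwarz inequality, the complement of $\mathcal E$ is negligible once $A$ is large enough.

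**Remark 6.2** The upper bounds use the statistical model only through Lemma P2. They hold in any other model in which the event $\mathcal E$ has high probability.

**Remark 6.3** Several questions are left open.

1. We have not determined the exact logarithmic factor on the line $\Theta=0$.
2. For $s<d/p$, Theorem 3.2 shows a loss of rate for one-sided $C^\beta$ constraints when $\beta<s^2/(s+d/p)$, and Theorem 2.1 excludes a loss when $\beta>s$. The intermediate range is not settled, nor is the case of rough constraints at $s=d/p$.
3. For $d\ge5$, Theorem 4.1 does not cover the orders $-d/2<s_1\le-2$.

## Appendix: Preliminaries and notation

Constants $c,C$ never depend on $N$ or $f$. We write $C^\beta=B^\beta_{\infty\infty}$ for the Hölder-Zygmund spaces, while $C^r$ and $C^{r+1}$ have their classical meaning. For $u\in C^r$, put
$$[u]_j=\max_{|\nu|\le r}2^{-j|\nu|}\langle\partial^\nu u\rangle_j .$$
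Then $[uu']_j\le C[u]_j[u']_j$, and $[u]_j\le[u]_i$ for $i\le j$. For a step function $U$ of level $j$, let $U^*$ be its maximum over the cubes within distance $C2^{-j}$. Then $\|U^*\|_t\le C\|U\|_t$ for every $t>0$, uniformly for $t\ge1$.

Let $\phi$ be a tensor-product B-spline of class $C^{r+1}$ with integer knots, placed so that $c_\phi=\min_{[0,1]^d}\phi>0$. Its periodized dilates and translates $\phi_Q$, $Q\in\mathcal D_j$, sum to one.

The $\psi_Q^\iota$ are periodized orthogonal Daubechies wavelets of class $C^{r+1}$, with at least $r+1$ vanishing moments. They are normalized by $\|\psi^\iota_Q\|_2^2=|Q|$, and the constant function is included at level $0$. We write
$$\theta^\iota_Q(f)=|Q|^{-1}\int f\psi_Q^\iota,\qquad f_j=\sum_{Q\in\mathcal D_j}\sum_\iota\theta^\iota_Q(f)\psi^\iota_Q,\qquad S_jf=\sum_{i\le j}f_i .$$
The step function $\theta_j(f)$ has the values $\max_\iota|\theta^\iota_Q(f)|$. Compact support of the wavelets and of the scaling function gives
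$$[f_j]_j\le C\theta_j(f)^*,\qquad[S_jf]_j\le C\|f\|_\infty. \tag{A1}$$

We use the (quasi-)norm $\|f\|_{B^s_{pq}}=\|(2^{js}\|\theta_j(f)\|_p)_j\|_{\ell_q}$. It is equivalent to the usual one for $d(1/p-1)_+<s<r$, and for $|s|<r$ when $p\ge1$ (Triebel (2008)). The smooth atomic decomposition theorem (Frazier and Jawerth (1985)) states that, for $u_j\in C^r$ and $d(1/p-1)_+<s<r$,
$$\Big\|\sum_ju_j\Big\|_{B^s_{pq}}\le C\big\|(2^{js}\|[u_j]_j\|_p)_j\big\|_{\ell_q}. \tag{A2}$$

Finally, we use the discrete Hardy inequality. For non-negative sequences, $\tau>0$ and $b<s<a$,
$$x_j^\tau\le\sum_{i\le j}(2^{(i-j)a}z_i)^\tau+\sum_{i>j}(2^{(i-j)b}z_i)^\tau\ \text{ for all }j\quad\Longrightarrow\quad\|(2^{js}x_j)\|_{\ell_q}\le C\|(2^{js}z_j)\|_{\ell_q}. \tag{A3}$$
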